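# When Is the Conditional Information Density Uniformly Bounded? A Characterization and a Sharp Logarithmic Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tail bounds of Hellström and Durisi (2020) for the random-subset setting decay as $1/n$ when the conditional information density is bounded uniformly in the training-set size $n$. We determine the binary classes for which some learner and prior achieve this on all realizable data. Once any one labeled example is fixed, such a class consists of modulo-2 sums of boundedly many cells from a hierarchy of partitions of bounded depth. For every other class, every randomized learner and every prior incur a worst-case numerator of at least $(1/4-o(1))\log n$ in the PAC-Bayesian bound and $(1/3-o(1))\log n$ in the single-draw bound. One explicit class attains both constants. Consequently, the best uniform rate of either bound is $1/n$, $(\log n)/n$, or constant, with nothing in between.

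## I. Introduction

Generalization bounds based on the mutual information between a hypothesis and its training data can fail on very simple problems, such as learning thresholds [6], [7]. The random-subset setting of Steinke and Zakynthinou [2] avoids this failure by letting the prior see more than the learner does. A supersample $\tilde Z$ consists of $n$ pairs of examples, and a uniform vector $S\in\{0,1\}^n$ selects one example from each pair. The learner $P_{W|Z(S)}$ sees only the selected examples $Z(S)$, whereas the prior $Q_{W|\tilde Z}$ may depend on all of $\tilde Z$. The remaining examples $Z(\bar S)$ serve as a test set.

Let $L_{Z(S)}(W)$ and $L_{Z(\bar S)}(W)$ be the training and test losses. Let $\imath=\log(dP_{W|Z(S)}/dQ_{W|\tilde Z})$ be the conditional information density relative to the prior. Hellström and Durisi [1] proved that, for suitable constants $\lambda,\gamma>0$, each of the following holds with probability at least $1-\delta$:

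$$\mathbb E_W L_{Z(\bar S)}(W)\le\gamma\,\mathbb E_W L_{Z(S)}(W)+\frac{D(P_{W|Z(S)}\|Q_{W|\tilde Z})+\log(1/\delta)}{\lambda n},\tag{1}$$

$$L_{Z(\bar S)}(W)\le\gamma L_{Z(S)}(W)+\frac{\imath+\log(1/\delta)}{\lambda n}.\tag{2}$$

They note that a bound on $\imath$ that is uniform in $n$ gives the rate $1/n$. We ask when such a bound can be achieved, and how much must be lost when it cannot.

We consider a nonempty class $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ of concepts on a countable set $\mathcal X$, with the classification loss. Learners may be randomized and may output any element of $\{0,1\}^{\mathcal X}$. A collection of labeled examples is *realizable* if some concept agrees with all of them. A learner is *interpolating* if its training loss vanishes on realizable training sets. With $\beta=\lambda\gamma$, define

$$\Lambda_n^{\rm PB}(\mathcal H)=\inf\,\sup\,\Big\{D(P_{W|Z(S)}\|Q_{W|\tilde Z})+\beta n\,\mathbb E_WL_{Z(S)}(W)\Big\},\tag{3}$$

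$$\Lambda_n^{\rm SD}(\mathcal H)=\inf\,\sup\,\operatorname*{ess\,sup}_W\Big\{\imath+\beta n\,L_{Z(S)}(W)\Big\}.\tag{4}$$

The infima are over learners and priors, and the suprema are over realizable supersamples and all values of $S$. We require only that posteriors be absolutely continuous with respect to the prior, which suffices for (1) and (2). Clearly $0\le\Lambda_n^{\rm PB}\le\Lambda_n^{\rm SD}$.

Every realizable supersample has positive probability under some realizable distribution. Hence $(\Lambda_n+\log(1/\delta))/(\lambda n)$ is the best distribution-free, almost-sure bound on the right-hand side of (1) or (2). Our results hold for every fixed $\beta>0$.

For an interpolating learner, optimizing the prior in (3) gives the universal conditional mutual information (CMI) of [2], restricted to realizable supersamples. In (4), it gives the conditional maximal leakage used in [3]. The counting argument of [2] bounds both by $O(d\log n)$ for classes of VC dimension $d$.

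Later work has concentrated on the ordinary CMI, which averages over $S$. Haghifam, Dziugaite, Moran, and Roy [4] showed that it is bounded for stable compression schemes, and that it can be unbounded for all proper learners of a VC class. They also showed that releasing the version space has bounded CMI exactly when the star number is finite. This is the closest characterization that we know of, but it concerns one particular algorithm. See [5] for the evaluated CMI of general VC classes, and [9] for CMI lower bounds in convex optimization. The lower bounds in [6], [7] do not allow the prior to depend on a supersample.

*Contributions:* We characterize the classes for which (3) and (4) are bounded in $n$. The answer is the same for both quantities, and it is more restrictive than finite Littlestone dimension. For every other class, we prove

$$\Lambda_n^{\rm PB}\ge\tfrac14\log n-O(\log\log n),\qquad \Lambda_n^{\rm SD}\ge\tfrac13\log n-O(\log\log n).$$

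We then construct a class for which both inequalities are tight. The lower bounds rest on a structure theorem: a class without a suitable hierarchy contains either long threshold patterns or large configurations that we call webs.

## II. Classes with Uniformly Bounded Information Density

For a labeled example $z$, let $\mathcal H[z]$ denote the set of concepts that agree with $z$.

**Definition 1.** A class is *$(r,m)$-hierarchical* if there are partitions $\Pi_0=\{\mathcal X\},\Pi_1,\dots,\Pi_r$ of $\mathcal X$, each refining the previous one, such that every concept is a modulo-2 sum of the indicators of at most $m$ cells. The class $\mathcal H$ is *locally hierarchical* if there are $r,m$ such that $\mathcal H[z]$ is $(r,m)$-hierarchical for every $z$.

The partitions may have infinitely many cells and may depend on $z$. Examples include finite classes, and the sets with at most $m$ elements together with their complements. The rows of an infinite grid form a hierarchical class. We will see that the rows and columns together are not even locally hierarchical.

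**Theorem 1.** If $\mathcal H$ is locally hierarchical, there are interpolating learners and priors for which $\imath$ is bounded above by a constant, uniformly over $n$, realizable supersamples, and $S$.

*Proof:* The learner takes its first training example $z$ and uses a fixed hierarchy for $\mathcal H[z]$. Add a level $\Pi_{r+1}=\Pi_r$, and regard the cells at the different levels as the nodes of a rooted tree.

For each $c\in\mathcal H[z]$, fix a representation by at most $m$ nodes of levels at most $r$. Let $\Sigma(c)$ consist of these nodes, their ancestors, and the root, so that $|\Sigma(c)|\le K=1+mr$. For each $u\in\Sigma(c)$, there is a bit $b_c(u)$ such that $c$ equals $b_c(u)$ on every child of $u$ outside $\Sigma(c)$.

Let $\Sigma$ be a finite rooted subtree within the levels $0,\dots,r$. The children of nodes of $\Sigma$ that lie outside $\Sigma$ partition $\mathcal X$. Call them its boundary cells. Define a distribution $Q_\Sigma$ on hypotheses as follows. Independently for each $u\in\Sigma$, draw $\theta_u$ uniformly from $\{0,1/2,1\}$, and give the boundary children of $u$ independent $\mathrm{Bern}(\theta_u)$ labels.

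Given a realizable training set $T$, let $V$ be the set of concepts that agree with it, and let $\Sigma_T=\bigcap_{c\in V}\Sigma(c)$. We claim that

$$Q_{\Sigma_T}(W\text{ agrees with }T)\ge(3\cdot4^K)^{-K}.\tag{5}$$

Fix $u\in\Sigma_T$, and consider the boundary children of $u$ that meet $T$. Each lies outside $\Sigma(c)$ for some $c\in V$, so all its training examples have the label $b_c(u)$. If these labels are the same for all such children, a choice of $\theta_u$ in $\{0,1\}$ fits them.

Otherwise, there are $c_0,c_1\in V$ with $b_{c_0}(u)=0$ and $b_{c_1}(u)=1$. A child labeled $1$ must then belong to $\Sigma(c_0)$, and a child labeled $0$ must belong to $\Sigma(c_1)$. There are thus at most $2K$ such children, and $\theta_u=1/2$ fits them with probability at least $4^{-K}$. Independence over $u$ gives (5).

The learner draws from $Q_{\Sigma_T}$ conditioned on agreeing with $T$. The prior picks a concept $c$ that agrees with the supersample. There are at most two possibilities for $z$, and for each of them $\Sigma_T\subseteq\Sigma(c)$. The uniform mixture of the at most $2^{K+1}$ corresponding distributions $Q_\Sigma$ therefore gives

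$$\imath\le(K+1)\log2+K\log(3\cdot4^K).\qquad\blacksquare$$

## III. Lower Bounds for All Other Classes

We begin with the two configurations that obstruct a hierarchy.

**Definition 2.** A *ladder* of length $k$ consists of points $x_1,\dots,x_k$ and concepts $c_0,\dots,c_k$ with $c_l(x_p)=\mathbb 1\{p>l\}$.

An *$(s,t)$-web* consists of a nonempty finite set $F$ of concepts and, for each $c\in F$, a bit $b_c$ and a $t$-element subset $Y_c$ of $D_c=\{x:c(x)\ne b_c\}$, such that:

1. every point of $Y_c$ lies in $D_{c'}$ for some $c'\in F\setminus\{c\}$;
2. $|Y_c\cap D_{c'}|\le s$ for all $c'\in F\setminus\{c\}$.

For example, the rows and columns of a $t\times t$ grid form a $(1,t)$-web. The following result is proved in the Appendix.

**Theorem 2.** For all $k,t\ge1$, there are $r,m$ such that every class with no ladder of length $k$ and no $(2k,t)$-web is $(r,m)$-hierarchical.

To show that ladders and webs force a large information term, we first remove the pairing of the supersample and the training errors.

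A *sample* is a finite set of labeled examples. An *$(N,C)$-rule* for a class assigns to each realizable sample $T$ with $|T|\le N$ a distribution $\nu_T$ on the hypotheses that agree with $T$. Moreover, for each realizable sample $B$ with $|B|\le N$, called a *pool*, there must be a distribution $Q_B$ such that $D(\nu_T\|Q_B)\le C$ for all $T\subseteq B$. The rule is *strong* if $\nu_T\le\exp(C)Q_B$ for all $T\subseteq B$.

**Lemma 1.** Suppose that a learner and a prior have relative entropy at most $C$ and expected training loss at most $\varepsilon$, for all realizable supersamples and all $S$. Let $1\le N\le n$ satisfy $\varepsilon N\le1/4$. Then every $\mathcal H[z]$ has an $(N,C')$-rule with

$$C'=\frac{C+\log2}{1-2\varepsilon N}.$$

If $\imath\le C$ almost surely in all these cases, the rule is strong.

*Proof:* Average the learner and the prior over all permutations of the $n$ positions. By convexity, the assumptions are preserved, and the learner now depends only on the multiset of its examples.

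Let $R=\lfloor n/N\rfloor\ge n/(2N)$. Let $P_T$ be the posterior for $R$ copies of each element of $T$, padded with copies of $z$. Under $P_T$, the probability $\eta$ of disagreeing with $T$ is at most $\varepsilon n/R\le2\varepsilon N$. Let $\nu_T$ be $P_T$ conditioned on agreeing with $T$.

Given a pool $B$, form a supersample from $R$ copies of the pair $(z',z)$ for each $z'\in B$, padded with pairs $(z,z)$. It is realizable, and every $P_T$ with $T\subseteq B$ is one of its posteriors. Let $Q_B$ be its prior. Splitting the relative entropy according to agreement with $T$ gives

$$C\ge D(P_T\|Q_B)\ge(1-\eta)D(\nu_T\|Q_B)-\log2.$$

The last assertion follows from $\nu_T\le2P_T$. $\blacksquare$

We will use rules through three standard inequalities. Let $J$ be a random index with finitely many values, let all the samples $T_J$ lie in one pool, and let $W\sim\nu_{T_J}$. Suppose that $g\ge0$ satisfies $\mathbb E_J\,g(J,w)\le\alpha$ for every fixed $w$. The Donsker–Varadhan inequality gives

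$$\mathbb E\log g(J,W)\le C+\log\alpha.\tag{6}$$

If $g$ is the indicator of an event $A$, applying (6) to $1+g/\alpha$ gives

$$\mathbb P(A)\log(1/\alpha)\le C+\log2.\tag{7}$$

For a strong rule, we also have

$$\mathbb P(A)\le\alpha\exp(C).\tag{8}$$

Ladders are handled by Ramsey's theorem, whose use for thresholds follows [7], [8].

**Lemma 2.** For every $M$, there is a $k$ with the following property. If a class has a ladder of length $k$ and an $(N,C)$-rule with $N\ge3M$, then $C\ge\frac12\log M-\log2$.

*Proof:* Given $2M+1$ points of the ladder, let $T$ label the lowest $M$ by $0$ and the highest $M$ by $1$. Color this set of points by a label that $\nu_T$ gives to the middle point with probability at least $1/2$. For large $k$, Ramsey's theorem provides $3M$ points all of whose $(2M+1)$-subsets have the same color. Call them $1,\dots,3M$. Reversing the order and exchanging the labels if necessary, we may assume that the color is $1$.

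For $j\in\{M+1,\dots,2M\}$, let $T_j$ label $j-M,\dots,j-1$ by $0$ and $2M+1,\dots,3M$ by $1$. These samples lie in one pool of size $3M$. A fixed $w$ agrees with $T_j$ and satisfies $w(j)=1$ for at most one $j$. Under each $\nu_{T_j}$, this event has probability at least $1/2$. Apply (7) with $J$ uniform and $\alpha=1/M$. $\blacksquare$

For webs, we use samples that agree with two concepts. Each such sample belongs to two pools, and we show that the output must reveal information in at least one of them.

**Lemma 3.** Let $s,M\ge1$ and $t=8sM$. Suppose that a class has an $(s,t)$-web and an $(N,C)$-rule.

(a) If $N\ge2t^2$, then $C\ge\frac12\log\frac{M}{14s}$.

(b) If $N\ge t^3$ and the rule is strong, then $C\ge\log\frac{M}{2s+1}$.

*Proof:* For each $u\in F$ and $y\in Y_u$, choose $v\in F\setminus\{u\}$ with $y\in D_v$, taking $b_v=b_u$ whenever possible. This defines an arc $e$ with tail $u_e=u$, head $v_e=v$, and point $y_e=y$.

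At most $s$ arcs have the same tail and head, and we keep one of them. We then keep only the arcs with the most common value of $(b_{u_e},b_{v_e})$. At least $|F|t/(4s)=2M|F|$ arcs remain. Whenever a concept has between $1$ and $M-1$ outgoing arcs, delete those arcs, and do the same for incoming arcs. This process removes at most $2|F|(M-1)$ arcs, so some survive.

Every remaining tail has between $M$ and $t$ outgoing arcs, and their points are distinct. Partition the arcs entering each head into *groups* of size between $M$ and $2M$. The tails within a group are distinct. Write $G(e)$ for the group containing $e$.

From now on, $e$ is a uniformly random remaining arc. Given its tail, it is uniform among the arcs leaving that tail. Given its group, it is uniform within that group. Exchanging the labels if necessary, we may assume that $b_{u_e}=0$ for all arcs.

*Case 1: All heads have $b_{v_e}=1$.* By our choice of heads, $y_f\notin D_{u_e}$ for every $f\in G(e)\setminus\{e\}$. Hence

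$$T_e=\{(y,1):y\in Y_{u_e}\setminus D_{v_e}\}\cup\{(y_f,0):f\in G(e)\setminus\{e\}\}$$

agrees with both $u_e$ and $v_e$. Since $|T_e|\le2t$, the samples of one tail, or of one group, lie in a pool of size at most $2t^2$. Let $W\sim\nu_{T_e}$.

For a fixed tail $u$, a hypothesis that agrees with one of its samples has at most $s$ zeros on $Y_u$. Thus the event that $w$ agrees with $T_e$ and $w(y_e)=0$ has $\alpha\le s/M$. For a fixed group, the event that $w$ agrees with $T_e$ and $w(y_e)=1$ holds for at most one arc, so it has $\alpha\le1/M$.

The unconditional probabilities of these two events sum to $1$. Averaging (7) over tails and over groups gives $\log(M/s)\le2C+2\log2$. For a strong rule, (8) gives $M\le(s+1)\exp(C)$. This proves both (a) and (b) in Case 1.

*Case 2: All heads have $b_{v_e}=0$.* Let $\omega_e(w)$ be the number of points of $Y_{u_e}$ that $w$ labels $1$.

For (b), let $T_e$ consist of $(y_e,1)$ and all examples $(y,0)$ with

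$$y\in Y_{u_f}\setminus(D_{u_e}\cup D_{v_e}),\qquad f\in G(e)\setminus\{e\}.$$

This sample agrees with $u_e$ and $v_e$ and has at most $t^2$ elements. The samples of one tail, or of one group, therefore lie in a pool of size at most $t^3$.

For a fixed tail, the event $\{w(y_e)=1,\ \omega_e(w)\le2s\}$ has $\alpha\le2s/M$. Next, if $w$ agrees with $T_e$, the second property of a web gives $\omega_f(w)\le2s$ for all $f\in G(e)\setminus\{e\}$, because $u_f\notin\{u_e,v_e\}$. Hence, for a fixed group, the event that $w$ agrees with $T_e$ and $\omega_e(w)>2s$ has $\alpha\le1/M$. One of these two events occurs almost surely, so (8) gives $M\le(2s+1)\exp(C)$.

For (a), we thin out the negative examples. Independently of $e$ and of each other, draw $\xi_f$ uniformly from $Y_{u_f}$ for every arc $f$. Let

$$T_{e,\xi}=\{(y_e,1)\}\cup\{(\xi_f,0):f\in G(e),\ \xi_f\notin D_{u_e}\cup D_{v_e}\},$$

and let $W\sim\nu_{T_{e,\xi}}$. Note that $\omega_e(W)\ge1$.

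First condition on $\xi$ and on the tail. The samples lie in a pool of size at most $2Mt$. The function $\mathbb 1\{w(y_e)=1\}/\omega_e(w)$, with $0/0=0$, has mean at most $1/M$ over $e$. Applying (6) and averaging gives

$$\log M-\mathbb E\log\omega_e(W)\le C.\tag{9}$$

Now condition only on the group $G$, and use $(e,\xi)$ as the index. The samples lie in the pool $\bigcup_{f\in G}Y_{u_f}$, labeled by the common head, which has size at most $2Mt$. Fix $w$ and let $\sigma=\sum_{f\in G}\omega_f(w)/t$. For each $f\ne e$ in $G$, at least $\omega_f(w)-2s$ values of $\xi_f$ cause a disagreement. Therefore,

$$\mathbb P_\xi(w\text{ agrees with }T_{e,\xi})\le\exp\Big(-\sum_{f\in G\setminus\{e\}}\frac{\omega_f(w)-2s}{t}\Big)\le\exp(3/2-\sigma).$$

It follows that $\omega_e(w)\mathbb 1\{w\text{ agrees with }T_{e,\xi}\}$ has mean at most $(t/M)\,\sigma\exp(3/2-\sigma)\le14s$. By (6),

$$\mathbb E\log\omega_e(W)\le C+\log(14s).\tag{10}$$

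Adding (9) and (10) proves (a). $\blacksquare$

**Theorem 3.** If $\mathcal H$ is not locally hierarchical, then

$$\Lambda_n^{\rm PB}(\mathcal H)\ge\tfrac14\log n-O(\log\log n),\qquad\Lambda_n^{\rm SD}(\mathcal H)\ge\tfrac13\log n-O(\log\log n).$$

*Proof:* Consider a learner and prior for which the supremum in (3), or in (4), equals $C$. We may assume that $C\le\log n$ and that $n$ is large. The relative entropy is at most $C$, and the expected training loss is at most $(\log n)/(\beta n)$. In the case of (4), we also have $\imath\le C$.

Apply Lemma 1 with $N=\lfloor\beta n/(2\log^2n)\rfloor$. Every $\mathcal H[z]$ then has an $(N,C+O(1))$-rule, which is strong in the case of (4). Note that $\log N=\log n-O(\log\log n)$.

Suppose first that $\mathcal H$ has arbitrarily long ladders. A ladder of length $k+1$ yields one of length $k$ in $\mathcal H[(x_1,0)]$. Lemma 2 then gives $C\ge\frac12\log N-O(1)$, which suffices for both claims.

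Otherwise, $\mathcal H$ has no ladder of some fixed length $k$. By Theorem 2, for every $t$, some $\mathcal H[z]$ contains a $(2k,t)$-web. Apply Lemma 3 with $s=2k$, taking $M$ of order $N^{1/2}$ in (a) and of order $N^{1/3}$ in (b). $\blacksquare$

Together with known arguments, Theorems 1 and 3 determine all possible rates.

**Corollary 1.** Both $\Lambda_n^{\rm PB}(\mathcal H)$ and $\Lambda_n^{\rm SD}(\mathcal H)$ are

- $O(1)$ if $\mathcal H$ is locally hierarchical;
- $\Theta(\log n)$ if $\mathcal H$ is not locally hierarchical and has finite VC dimension;
- $\Theta(n)$ if $\mathcal H$ has infinite VC dimension.

*Proof:* Suppose that the VC dimension is $d<\infty$. As in [2], well-order $\mathcal H$ and output the first concept that agrees with the training set. Each output is the first concept with its pattern on the supersample. By the Sauer–Shelah lemma, there are at most $(2n+1)^d$ outputs, and the uniform prior on them gives $\imath\le d\log(2n+1)$.

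Suppose that the VC dimension is infinite. An interpolating learner, with the average of its $2^n$ posteriors as prior, has $\imath\le n\log2$. For the lower bound, give independent uniform labels to $2n$ shattered points. Every learner then has expected test loss $1/2$. Let $\lambda'=\log(2-\exp(-\beta))\in(0,\beta]$. For every fixed hypothesis and supersample,

$$\mathbb E_S\exp\big(\lambda'nL_{Z(\bar S)}(w)-\beta nL_{Z(S)}(w)\big)\le1,$$

because each pair contributes a factor of at most $1$. The Donsker–Varadhan inequality gives $\Lambda_n^{\rm PB}\ge\lambda'n/2$. $\blacksquare$

The characterization also holds when the training loss is allowed to vanish arbitrarily slowly.

**Corollary 2.** Suppose that a sequence of learners and priors has bounded relative entropy and expected training loss $o(1)$, uniformly over realizable supersamples and $S$. Then $\mathcal H$ is locally hierarchical.

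*Proof:* Let $C$ bound the relative entropy. For any $N$, Lemma 1 with $n$ large gives an $(N,2C+2\log2)$-rule for every $\mathcal H[z]$. Lemma 2 then excludes ladders of some length $k$, and Lemma 3 excludes $(2k,t)$-webs from every $\mathcal H[z]$ for some $t$. Apply Theorem 2. $\blacksquare$

## IV. A Class That Attains Both Constants

Let $\Gamma$ be the graph whose vertices are the finite subsets of $\mathbb N$, with an edge between $A$ and $A\cup\{i\}$ whenever $|A|$ is even and $i\notin A$. It is a subgraph of the infinite-dimensional cube. By parity, no square of the cube has two opposite sides in $\Gamma$.

Let $\mathcal X$ be the edge set of $\Gamma$. Let $\mathcal H_\star$ consist of the stars $c_v$, where $c_v(y)=1$ exactly when $v$ is an endpoint of $y$. A positive example leaves at most two concepts, so the Littlestone dimension is at most $2$.

**Theorem 4.** We have

$$\Lambda_n^{\rm PB}(\mathcal H_\star)=\tfrac14\log n+O(\log\log n),\qquad\Lambda_n^{\rm SD}(\mathcal H_\star)=\tfrac13\log n+O(\log\log n).$$

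Both upper bounds are attained by interpolating learners.

*Proof:* For odd $k$, the subsets of $\{1,\dots,2k-1\}$ of sizes $k-1$ and $k$ span a $k$-regular subgraph of $\Gamma$. Their stars form a $(1,t)$-web for every $t\le k$. This web lies in $\mathcal H_\star[z]$ if $z$ is a negatively labeled edge that does not touch the subgraph. The lower bounds follow from Lemmas 1 and 3, as in the proof of Theorem 3.

For the upper bounds, both learners output the zero hypothesis if there is no positive example. If there is a positive example and only one concept agrees with the training set, they output that concept. In the remaining case, there is exactly one positive edge $\{u,v\}$, and no negative edge touches $u$ or $v$. Let $u\triangle v=\{i\}$.

For an edge $y=\{A,B\}$, define

$$\Delta_v(y)=(A\triangle v)\cup(B\triangle v),\qquad\rho(y)=|\Delta_v(y)\setminus\{i\}|=|\Delta_u(y)\setminus\{i\}|.$$

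Every negative edge has $\rho(y)\ge2$. Indeed, an edge with $\rho(y)\le1$ lies in a square containing $\{u,v\}$, so it either touches $u$ or $v$ or is the opposite side.

For $I\subseteq\mathbb N$, let $w_{v,I}(y)=\mathbb 1\{\Delta_v(y)\subseteq I\}$. This hypothesis labels $\{u,v\}$ positively exactly when $i\in I$, and in that case $w_{v,I}=w_{u,I}$. If $I$ contains each element independently with probability $p$, then, given $i\in I$, it errs on a negative edge $y$ with probability $p^{\rho(y)}$.

Given a parameter $\ell$, call $y$ *near* if $\rho(y)\le\ell$. Let $k_u$ count the near negative training edges with $i\in\Delta_v(y)$, and let $k_v$ count those with $i\in\Delta_u(y)$. Each near negative edge is counted at least once.

The prior will use a vertex $o$ whose star agrees with the supersample, so that $o\in\{u,v\}$. For each neighbor $u'=o\triangle\{j\}$ of $o$, let $\tilde k_{u'}$ count the supersample edges $y$ with $j\in\Delta_o(y)$ and $|\Delta_o(y)|\le\ell+1$. Then $k_{u'}\le\tilde k_{u'}$ whenever the positive edge is $\{o,u'\}$, and

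$$\sum_{u'}\tilde k_{u'}\le2n(\ell+1).\tag{11}$$

*The single-draw learner.* Take $\ell=2$. If $\max(k_u,k_v)\ge n^{2/3}$, output the star of an endpoint that attains the maximum. Otherwise, take $p=n^{-1/3}/4$ and output $w_{v,I}$ conditioned on agreeing with the training set. Given $i\in I$, the probability of disagreement is at most

$$2n^{2/3}p^2+np^3<1/2.$$

In this branch, the posterior is therefore at most $2/p=8n^{1/3}$ times the unconditioned law of $w_{o,I}$.

The other possible outputs are zero, $c_o$, and the stars of neighbors with $\tilde k_{u'}\ge n^{2/3}$. By (11), there are at most $6n^{1/3}$ such neighbors. All posteriors on the supersample are thus dominated by one measure of mass at most $2+14n^{1/3}$. Normalizing it gives a prior with $\imath\le\frac13\log n+\log16$.

*The PAC-Bayesian learner.* Take $\ell=\lceil\log_2(4n)\rceil$ and $p=1/2$. Name the endpoints so that $k_u\ge k_v$, and set

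$$k=\max(k_u,1),\qquad a=\frac{\log k}{\log n},\qquad q=2^{-\lceil\log_2k\rceil-3}.$$

With probability $a$, output $c_u$. Otherwise, let $U$ contain $v$ and, independently with probability $q$, each other vertex whose cardinality has the parity of $|v|$. Output

$$y\mapsto w_{v,I}(y)\,\mathbb 1\{y\text{ has an endpoint in }U\},\tag{12}$$

conditioned on agreeing with the training set. Given $i\in I$, the probability of disagreement is at most $2kq+n2^{-\ell}\le1/2$. The conditioning event thus has probability at least $1/4$.

The prior is the uniform mixture of the following $O(\log n)$ distributions:

- the point masses at zero and at $c_o$;
- a distribution giving each neighboring star $c_{u'}$ mass at least $\tilde k_{u'}/(2n(\ell+1))$, which exists by (11);
- for each possible $q$, two unconditioned laws of (12) with $w_{o,I}$ in place of $w_{v,I}$. In the first, $U$ consists of $o$ and a $q$-random set of vertices of the same parity. In the second, $U$ is a $q$-random set of vertices of the opposite parity.

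If $o=v$, the output $c_u$ has relative entropy at most $\log(n/k)+O(\log\log n)$ whenever $a>0$. The second branch is dominated by $4$ times a component of the prior, so its relative entropy is $O(\log\log n)$.

If $o=u$, the output $c_u$ has relative entropy $O(\log\log n)$. The second branch is dominated by $4/q\le64k$ times a component, so its relative entropy is at most $\log k+O(\log\log n)$.

In both cases, convexity bounds the relative entropy of the posterior by

$$a(1-a)\log n+O(\log\log n)\le\tfrac14\log n+O(\log\log n).\qquad\blacksquare$$

## V. Conclusion

On realizable data, the bounds of [1] can be made uniformly of order $1/n$ exactly for locally hierarchical classes. For every other class, no choice of learner or supersample-dependent prior avoids a factor of $\log n$. This includes halfspaces, every network architecture that can represent thresholds, and some classes of Littlestone dimension at most two. The smallest possible coefficients are $1/4$ in the PAC-Bayesian setting and $1/3$ in the single-draw setting.

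These are worst-case statements. On typical supersamples, the information terms can be much smaller, as the bounded CMI of stable compression schemes shows [4]. We have not determined which coefficients above $1/4$ and $1/3$ can occur.

## References

[1] F. Hellström and G. Durisi, "Fast-rate loss bounds via conditional information measures with applications to neural networks," arXiv:2010.11552, 2020.

[2] T. Steinke and L. Zakynthinou, "Reasoning about generalization via conditional mutual information," in *Proc. COLT*, 2020.

[3] F. Hellström and G. Durisi, "Generalization bounds via information density and conditional information density," *IEEE J. Sel. Areas Inf. Theory*, vol. 1, no. 3, 2020.

[4] M. Haghifam, G. K. Dziugaite, S. Moran, and D. M. Roy, "Towards a unified information-theoretic framework for generalization," in *Proc. NeurIPS*, 2021.

[5] S. Hanneke and J. Wang, "The optimal information complexity of VC learning," arXiv:2610.10600, 2026.

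[6] R. Bassily, S. Moran, I. Nachum, J. Shafer, and A. Yehudayoff, "Learners that use little information," in *Proc. ALT*, 2018.

[7] R. Livni and S. Moran, "A limitation of the PAC-Bayes framework," in *Proc. NeurIPS*, 2020.

[8] N. Alon, R. Livni, M. Malliaris, and S. Moran, "Private PAC learning implies finite Littlestone dimension," in *Proc. STOC*, 2019.

[9] I. Attias, G. K. Dziugaite, M. Haghifam, R. Livni, and D. M. Roy, "Information complexity of stochastic convex optimization: Applications to generalization and memorization," arXiv:2402.09327, 2024.

[10] M. Malliaris and S. Shelah, "Regularity lemmas for stable graphs," *Trans. Amer. Math. Soc.*, vol. 366, 2014.

[11] W. Hodges, *A Shorter Model Theory*. Cambridge Univ. Press, 1997.

## Appendix: Proof of Theorem 2

Let $\mathcal G$ have no ladder of length $k$ and no $(2k,t)$-web. We first assume that $\mathcal X$ is finite.

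Define the rank of a subset of $\mathcal X$ as follows. The empty set has rank $-1$, and nonempty sets have rank at least $0$. For $j\ge0$, a set has rank at least $j+1$ if some concept splits it into two parts of rank at least $j$. Rank is monotone under inclusion. Whenever a concept splits a nonempty set, one part has strictly smaller rank.

The rank of $\mathcal X$ is the Littlestone dimension of the dual class, in which points and concepts exchange roles. A theorem of Shelah (see [11], [8]) states that, for every $j$, a class of sufficiently large Littlestone dimension has a ladder of length $j$. A ladder of length $k+1$ in the dual class yields one of length $k$ in $\mathcal G$. Hence the rank of $\mathcal X$ is at most some $r=r(k)$.

Set $q=(2^{t+1}+2)^r$, $m_0=1$, and $m_j=1+q(m_{j-1}+1)$. We prove by induction that the restriction of $\mathcal G$ to any nonempty set $Y$ of rank at most $j\le r$ is $(j,m_j)$-hierarchical.

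For $j=0$, every concept is constant on $Y$. For $j\ge1$, choose for each concept a bit $b_c$ such that

$$D_c=\{y\in Y:c(y)\ne b_c\}$$

has rank at most $j-1$.

*Step 1: Ordering the concepts.* We claim that every nonempty $F\subseteq\mathcal G$ contains a concept $c$ for which

$$E_c=D_c\cap\bigcup_{c'\in F\setminus\{c\}}D_{c'}$$

is covered by at most $2^t$ of the sets $D_{c'}$ with $c'\in F\setminus\{c\}$.

Suppose not, and fix $c\in F$. Choose $y_1,\dots,y_t\in E_c$ successively. After choosing $y_i$, consider each subset of $\{y_1,\dots,y_i\}$ that contains $y_i$. If it is contained in some $D_{c'}$ with $c'\in F\setminus\{c\}$, record one such $c'$. Choose the next point outside the sets $D_{c'}$ of all recorded concepts. This is possible because fewer than $2^t$ concepts are ever recorded. The points are distinct, since a concept is recorded for each singleton.

Suppose that $2k+1$ of these points, called $x_1,\dots,x_{2k+1}$ in order of selection, lie in one $D_{c'}$ with $c'\in F\setminus\{c\}$. The concept $c_l$ recorded for $\{x_1,\dots,x_l\}$ then satisfies $x_p\in D_{c_l}$ exactly when $p\le l$. There are indices $l_0<\dots<l_k$ whose concepts have the same bit $b$. These concepts and the points $x_{l_1},\dots,x_{l_k}$ form a ladder of length $k$, after reversing both orders if $b=0$. This is excluded.

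The sets $Y_c=\{y_1,\dots,y_t\}$ therefore make $F$ a $(2k,t)$-web, which is also excluded. This proves the claim.

Repeatedly remove a concept given by the claim and place it last among those that remain. We obtain an ordering $c_1,c_2,\dots$ of $\mathcal G$ in which $D_{c_i}\cap\bigcup_{l<i}D_{c_l}$ is covered by at most $2^t$ earlier sets. Partition $Y$ into the nonempty sets among

$$B_i=D_{c_i}\setminus\bigcup_{l<i}D_{c_l},\qquad B_0=Y\setminus\bigcup_iD_{c_i}.$$

Every concept is constant on $B_0$, so each of these blocks has rank at most $j-1$.

*Step 2: Each $D_c$ meets at most $q$ blocks.* Assume that $D_c$ is nonempty, and let $U_0\subseteq D_c$ contain one point from each block that $D_c$ meets. Put $\epsilon=1/(2^{t+1}+2)$.

We pass to an $\epsilon$-good subset, as in [10]. Start with $U=U_0$. As long as some concept splits $U$ into two parts of size at least $\epsilon|U|$, replace $U$ by a part of smaller rank. This stops after at most $r$ steps. At that point, $|U|\ge\epsilon^r|U_0|$, and every $D_{c'}$ contains either fewer than $\epsilon|U|$ or more than $(1-\epsilon)|U|$ points of $U$.

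Let $c_i$ be the first concept of the second kind, which exists because $U\subseteq D_c$. At most one point of $U$ lies in $B_i$. The other points of $D_{c_i}\cap U$ are covered by at most $2^t$ earlier sets. Hence

$$(1-\epsilon)|U|<1+2^t\epsilon|U|.$$

This gives $|U|<2$, and therefore $|U_0|\le\epsilon^{-r}=q$.

*Step 3: Assembling the hierarchy.* Take the blocks as the first partition of $Y$, and refine each block by the hierarchy given by the induction hypothesis. On $Y$, modulo 2,

$$c=b_c\mathbb 1_Y+\sum_{B:\,B\cap D_c\ne\emptyset}(c+b_c)\mathbb 1_B.$$

The sum has at most $q$ terms, each requiring at most $m_{j-1}+1$ cells. This completes the induction and proves the theorem for finite $\mathcal X$, with $m=m_r$.

Finally, let $\mathcal X$ be countably infinite, and apply the result to an increasing sequence of finite sets that exhausts it. By a diagonal argument, we may assume that, for every level and every pair of points, whether they share a cell eventually stabilizes. This defines nested partitions of $\mathcal X$.

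Fix a concept. Along a further subsequence, the number and the levels of the cells that represent it are constant, and their indicators converge pointwise. Each limit is either zero or the indicator of a cell of the limiting partition. The concept is therefore a modulo-2 sum of at most $m$ cells. $\blacksquare$
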